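# Facility Location with Endogenous Demand Learning: Global Comparative Statics and Optimal Approximation Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who opens facilities under uncertain demand may also pay to reduce that uncertainty. Abtahi, Rahimian, and Khademi (2026) model this joint decision and prove local results: comparative statics while the open facilities stay fixed, and conditional convergence of coordinate descent to a local minimum. We give global versions of both. First, we characterize the learning curves for which optimal effort increases with initial uncertainty across changes of the location plan. The usual square-root curve is not one of them. For that curve, the uncertainty left after learning always increases, and no other restriction holds. Second, we give a polynomial-time algorithm with ratio $1+(\rho-1)/e$, where $\rho$ is the largest expected recourse cost divided by the smallest. Without a limit on the number of facilities, the ratio improves to the root of $\gamma=1+(\rho-1)e^{-\gamma}$, which is at most $1+\ln\rho$. Both ratios are optimal unless $\mathrm P=\mathrm{NP}$. The algorithm rests on an inequality that divides a learning investment among facilities and replaces submodularity, which fails in this model.

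**Key words:** Facility location, Two-stage stochastic programming, Demand learning, Comparative statics, Approximation algorithms

## 1. Introduction

Capacity and information are two forms of protection against uncertain demand. A planner can open enough facilities to absorb fluctuations, or can study the market and build closer to the forecast. The value of each investment depends on the other. Information is worth most where capacity is near mean demand, and worth little where capacity is absent or abundant.

Abtahi et al. (2026) capture this interaction in a two-stage stochastic facility location problem (FLP), in which costly sampling lowers the variance of each customer's demand. Their main theorems (Theorems 1 and 2) state that optimal effort decreases in the sampling cost and increases in the initial uncertainty, and that the optimal cost increases in both. These theorems assume that effort is interior and that the location plan does not respond to the parameter. Their Theorem 3 states that block coordinate descent reaches a local minimum, provided that the efforts converge and the location updates stabilize. Each iteration solves an integer program, and the limit is not compared with the global optimum.

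This paper asks what can be said about global optima: how they move when the location plan is free to change, and how well they can be approximated in polynomial time.

### 1.1. Contributions

First, we remove the assumption of a fixed location plan from the comparative statics. The conclusions about sampling cost and optimal value survive (Theorem 1). The conclusion about initial uncertainty survives if and only if the learning curve satisfies a single-crossing condition (Theorem 2). The square-root curve satisfies the reverse condition, and in that case we determine exactly which finite sequences of interior efforts can be optimal (Theorem 3).

Second, we prove that the benefit of a combined investment in several facilities and in learning is at most the sum of the benefits of the single facilities, each taken with a suitable share of the learning (Proposition 2). This yields a greedy algorithm with a global guarantee (Theorem 4) and optimal approximation ratios (Theorem 5).

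Third, we show that coordinate descent with bounded proximal weights needs neither the convergence hypothesis nor the stability hypothesis (Theorem 6). Started from the greedy solution, it reaches a local minimum that retains the global guarantee. Started from zero effort, it can be almost as costly as making no investment.

### 1.2. Organization

Section 2 discusses earlier work. Section 3 describes the model and proves the splitting inequality. Section 4 treats comparative statics, and Section 5 treats algorithms. Section 6 compares the algorithms on an example, and Section 7 concludes. The proofs for Section 5 are in the Electronic Companion (EC).

**Notation.** We write $S+i=S\cup\{i\}$ and $(a)_+=\max\{a,0\}$. Vector inequalities and the maximum $n\vee n'$ are coordinatewise. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\Psi(z)=z\Phi(z)+\phi(z)$.

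## 2. Related Work

We draw on two lines of research: (i) costly information and comparative statics, and (ii) approximation algorithms for location problems.

### 2.1. Demand Learning and Comparative Statics

The model, its closed form, and the analysis for a fixed location plan are due to Abtahi et al. (2026), who build on the sensors of Artstein and Wets (1993). Costly forecasting has also been studied for the newsvendor, whose capacity decision is continuous (Marschak et al. 2015, Güler 2019).

Our exchange arguments are standard tools of monotone comparative statics (Topkis 1978, Milgrom and Shannon 1994), and Theorem 1 is a direct application of them. We obtain strictness from first-order conditions, as in Edlin and Shannon (1998). The installation costs in the proof of Theorem 3 are chosen like the transfers that implement a monotone allocation (see Rochet 1987). Our contribution is to identify the relevant condition on the learning curve and to prove the converses within the normal-demand FLP.

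### 2.2. Approximation Algorithms for Facility Location

The greedy factor $1-1/e$ goes back to Cornuéjols et al. (1977) and Nemhauser et al. (1978), and Feige (1998) proved it optimal. Guha and Khuller (1999) established the trade-off between opening and service costs that leads to $\gamma=1+(\rho-1)e^{-\gamma}$, in the case $\rho=3$. Our hardness proof is their argument, combined with the set cover theorem of Dinur and Steurer (2014).

Tight guarantees for a submodular benefit minus a linear cost appear in Sviridenko et al. (2017) and Jin et al. (2021). Our algorithm uses the time-varying weights of Feldman (2021), in the discrete form of Harshaw et al. (2019). Mitra et al. (2021) treat sums of a concave function and a function with diminishing returns.

These methods handle the present model when the learning decisions are fixed in advance. When learning is a decision, the benefit lacks diminishing returns, and it need not be submodular after learning is optimized out (Remark 1). The new ingredient is Proposition 2, which shows that the classical constants can nevertheless be attained.

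## 3. Problem Statement and Formulation

Sections 3.1 and 3.2 recall the model of Abtahi et al. (2026) and its closed form. Section 3.3 develops the structure that we need.

### 3.1. Two-Stage Stochastic Facility Location with Demand Learning

Let $\mathcal I$ be the set of sites and $\mathcal J$ the set of customers. Opening site $i$ costs $u_i\ge0$ and lets it supply up to $D_{ij}\ge0$ units to customer $j$ at unit cost $c_{ij}>0$. Unmet demand costs $c_{0j}>\max_i c_{ij}$ per unit. The planner selects
$$S\in\mathcal X:=\{S\subseteq\mathcal I:|S|\le p\},\qquad n\in\mathcal N:=[0,b]^{\mathcal J},$$
where $1\le p\le|\mathcal I|$ and $b>0$. Effort $n_j$ has unit price $d_j>0$. Demand is $\xi_j=\mu_j+h_j(n_j;\sigma_j)\zeta_j$, where $\mu_j>0$ and the $\zeta_j$ are independent standard normal variables. We keep the original assumption on the learning curves, with smoothness made explicit.

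**Assumption 1.** Each $h_j$ is positive and twice continuously differentiable on $[0,\infty)\times(0,\infty)$. It is strictly convex and decreasing in $n$, and it satisfies $\partial_\sigma h_j>0$ and $\partial_n\partial_\sigma h_j<0$.

The main example is the *square-root curve* $h(n;\sigma)=\sigma/\sqrt{1+\omega n}$, with $\omega>0$.

Let $\underline c_j=\min_{i\in\mathcal I}c_{ij}$ and $r_j(v)=\max\{c_{0j}v,\underline c_jv\}$. The recourse cost of customer $j$ is
$$R_j(S,\xi)=\min_{0\le y_i\le D_{ij},\ i\in S}\Big\{\sum_{i\in S}c_{ij}y_i+r_j\Big(\xi-\sum_{i\in S}y_i\Big)\Big\}.\tag{1}$$
For $\xi\ge0$ this is the cost of supply and shortage. For $\xi<0$ it equals $\underline c_j\xi$, which is the extension used in the closed form of Abtahi et al. The problem is
$$V=\min_{S\in\mathcal X,\ n\in\mathcal N}\big\{F(S,n):=K(S,n)+Q(S,n)\big\},\tag{2}$$
with investment $K(S,n)=\sum_{i\in S}u_i+d^\top n$ and expected recourse cost $Q(S,n)=\sum_j\mathbb E\,R_j(S,\xi_j)$.

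### 3.2. Closed-Form Expression of the Objective Function

Fix a customer and drop the index $j$. Number the sites so that $c_1\le\dots\le c_{|\mathcal I|}$, and put $c_{|\mathcal I|+1}=c_0$. Let $q_k=c_{k+1}-c_k\ge0$ and $Y_k(S)=\sum_{i\in S,\,i\le k}D_i$. Supplying more than $\xi_+$ never helps in (1), so it is optimal to use the open sites in order of cost:
$$y_i(\xi)=\min\{D_i,(\xi-Y_{i-1}(S))_+\},\qquad i\in S.\tag{3}$$
Hence $R(S,\xi)=\underline c\,\xi+\sum_{k\ge1}q_k(\xi-Y_k(S))_+$, which is convex in $\xi$. For $s>0$,
$$W_S(s):=\mathbb E\,R(S,\mu+s\zeta)=\underline c\mu+s\sum_{k\ge1}q_k\Psi\Big(\frac{\mu-Y_k(S)}s\Big),\qquad W_S'(s)=\sum_{k\ge1}q_k\,\phi\Big(\frac{\mu-Y_k(S)}s\Big).\tag{4}$$
The derivative $W_S'$ is positive and nondecreasing. The function $Q$ is nonincreasing in both $S$ and $n$, and $Q\ge\sum_j\underline c_j\mu_j>0$.

### 3.3. Structural Properties of the Objective Function

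Define the *compensating effort*
$$\chi(n;\sigma):=\frac{\partial_\sigma h(n;\sigma)}{|\partial_nh(n;\sigma)|}.$$
This is the rate at which effort must grow with $\sigma$ to keep the standard deviation constant. Let $V_S=\min_{n\in\mathcal N}F(S,n)$. The first proposition restates the fixed-plan analysis of Abtahi et al. in the form that we use.

**Proposition 1.** *For fixed $S$, the function $F(S,\cdot)$ is separable and strictly convex. The minimizing effort $n_S$ of a given customer is continuous in $(d,\sigma)$. With $M=W_S'(h)\,|\partial_nh|$ evaluated at $n_S$,*
$$n_S<b\ \Rightarrow\ M\le d,\qquad n_S>0\ \Rightarrow\ M\ge d.\tag{5}$$
*On any interval of $\sigma$ where $0<n_S<b$, the effort $n_S$ is strictly increasing and $\partial_\sigma V_S=d\,\chi(n_S;\sigma)$.*

*Proof.* The derivative of $F$ in the customer's effort is $d-M$. By (4) and Assumption 1, $M$ is strictly decreasing in $n$ and strictly increasing in $\sigma$. This gives strict convexity, (5), and the monotonicity of $n_S$. Continuity follows from uniqueness of the minimizer and compactness. By the envelope theorem, $\partial_\sigma V_S=W_S'(h)\,\partial_\sigma h=M\chi$, and $M=d$ at an interior minimizer. ∎

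The next proposition is the basis of our algorithm.

**Proposition 2 (Splitting a Learning Investment).** *Let $S$ and $O\ne\emptyset$ be disjoint sets of sites, and let $n\le m$ belong to $\mathcal N$. There are vectors $\nu^i\ge0$, $i\in O$, with $\sum_{i\in O}\nu^i=m-n$ and*
$$\sum_{i\in O}\big[Q(S,n)-Q(S+i,n+\nu^i)\big]\ \ge\ Q(S,n)-Q(S\cup O,m).\tag{6}$$

*Proof.* Both sides are sums over customers, so consider one customer. Let $s=h(n)$ and $\delta=h(n)-h(m)\ge0$. For $i\in O$, let $a_i(z)$ be the amount that (3) assigns to site $i$ when $S\cup O$ is open and demand is $\mu+(s-\delta)z$. Each $a_i$ is nonnegative, bounded, continuous, and nondecreasing. Put
$$\Delta(z)=\delta z+\sum_{i\in O}a_i(z).$$

We first find weights $\alpha_i\ge0$ with sum one such that, for every $z$, the numbers
$$\Delta_i(z):=\alpha_i\delta z+a_i(z),\qquad i\in O,$$
are all nonnegative or all nonpositive. If $\delta=0$, any weights work. If $\delta>0$, then $\Delta$ has a zero $z_0\le0$, because $\Delta(0)\ge0$ and $\Delta(z)\to-\infty$ as $z\to-\infty$. If $z_0<0$, take $\alpha_i=a_i(z_0)/(-\delta z_0)$. If $z_0=0$, then every $a_i(0)$ vanishes, and we take any weights. In both cases each $\Delta_i$ is nondecreasing and vanishes at $z_0$, so the signs agree.

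Now fix $z$, and write $\xi=\mu+sz$ and $g=R(S,\cdot)$. The function $\psi(v)=g(\xi)-g(\xi-v)$ is concave with $\psi(0)=0$. It is therefore subadditive on each of the half-lines $v\ge0$ and $v\le0$. Since $\sum_i\Delta_i=\Delta$, we get $\sum_i\psi(\Delta_i)\ge\psi(\Delta)$.

In (1), fix the amounts supplied by the sites outside $S$ and optimize the others. Optimality of the $a_i$ for $S\cup O$, and feasibility of $a_i$ for $S+i$, give
$$R(S\cup O,\xi-\delta z)=\sum_{i\in O}c_ia_i+g(\xi-\Delta),\qquad R(S+i,\xi-\alpha_i\delta z)\le c_ia_i+g(\xi-\Delta_i).$$
Consequently,
$$\sum_{i\in O}\big[g(\xi)-R(S+i,\xi-\alpha_i\delta z)\big]\ge\psi(\Delta)-\sum_{i\in O}c_ia_i=g(\xi)-R(S\cup O,\xi-\delta z).$$
The weights do not depend on $z$. Setting $z=\zeta$ and taking expectations yields
$$\sum_{i\in O}\big[W_S(s)-W_{S+i}(s-\alpha_i\delta)\big]\ge W_S(s)-W_{S\cup O}(s-\delta).$$
Finally, let $\nu^i=\alpha_i(m-n)$. Convexity of $h$ gives $h(n+\nu^i)\le s-\alpha_i\delta$. Since $W_{S+i}$ is nondecreasing, (6) follows. ∎

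**Remark 1 (Failure of Submodularity).** The benefit $-Q$ does not have diminishing returns jointly in sites and effort. With a single site of capacity $\mu$, opening the site raises $W'$ from $q_1\phi(\mu/s)$ to $q_1\phi(0)$, so it makes learning more valuable.

The set function $-V_S$ need not be submodular either. Take one customer with $h=2/\sqrt{1+n}$, $d=1/4$, and $b=4$. Let the sites have unit cost $1$ or $1+q'$, and let the penalty be $1+q'+q''$, where $q'=1/\phi(2)$ and $q''=1/\phi(6)$. Write $Y'$ for the open cheap capacity and $Y''$ for the total open capacity. Up to installation costs and a constant, $V_S$ is the minimum over feasible $s$ of
$$L=s^{-2}+q's\,\Psi\big((\mu-Y')/s\big)+q''s\,\Psi\big((\mu-Y'')/s\big).$$
At $(Y',Y'')=(\mu+2,\mu+6)$ the minimizer is the interior point $s=1$. There $L_{ss}=46$, $L_{sY'}=-2$, $L_{sY''}=-6$, $L_{Y'Y''}=0$, and $L_{Y''Y''}=1$. The mixed derivative of $\min_sL$ in the directions $(1,1)$ and $(0,1)$ is thus $1-48/46<0$. So a small cheap site and a small expensive site save strictly more together than the sum of what they save separately.

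## 4. Comparative Statics Analysis

Fix a customer, drop the index $j$, and vary $d$ or $\sigma$ with all other data held constant. An *optimal effort* is this customer's effort in any global minimizer of (2). The location plan and all other efforts may respond to the change. After the other efforts are optimized, (2) becomes
$$\min_{S\in\mathcal X,\ 0\le n\le b}\ dn+G\big(S,h(n;\sigma)\big),$$
where $G(S,s)$ is $W_S(s)$ plus a term that depends only on $S$.

### 4.1. Main Theorems

**Theorem 1 (Sampling Cost and Optimal Value).** *Let $n$ and $n'$ be optimal efforts at prices $d<d'$.*

*(i) We have $n'<n$, unless $n=n'\in\{0,b\}$.*

*(ii) We have $(d'-d)n'\le V(d')-V(d)\le(d'-d)n$. Moreover, $V$ is concave in $d$ and strictly increasing in $\sigma$.*

**Theorem 2 (When Effort Increases with Uncertainty).** *For a curve $h$ satisfying Assumption 1, the following are equivalent.*

*(a) In every instance in which the customer has curve $h$, the largest optimal effort is strictly increasing on each interval of $\sigma$ on which all optimal efforts lie in $(0,b)$.*

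*(b) For every $\sigma$, the function $\chi(\cdot\,;\sigma)$ is nonincreasing.*

For $h=\sigma g(n)$, condition (b) says that $g$ is log-concave. It holds for $g(n)=e^{-n}$. The square-root curve has $\chi=2(1+\omega n)/(\omega\sigma)$, so it violates (b) and falls under the next theorem.

**Theorem 3 (Residual Uncertainty).** *Suppose that $\partial_n\chi>0$ everywhere.*

*(i) If $n$ and $n'$ are optimal efforts at $\sigma<\sigma'$, then $h(n;\sigma)<h(n';\sigma')$.*

*(ii) Conversely, let $\sigma^1<\dots<\sigma^m$ and $n^1,\dots,n^m\in(0,b)$ be such that $h(n^i;\sigma^i)$ is strictly increasing in $i$. There is an instance with one customer and $m$ sites whose unique optimal effort at $\sigma^i$ is $n^i$, for every $i$.*

For the square-root curve, part (i) reads
$$1+\omega n'<(\sigma'/\sigma)^2(1+\omega n).$$
Thus effort never jumps upward when the location plan changes. By part (ii), this inequality is the only restriction on finitely many interior optimal efforts. In particular, effort can decrease along any prescribed increasing finite sequence of uncertainty levels, although it increases for each fixed plan. In these instances the planner responds to greater uncertainty by buying capacity in place of information.

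### 4.2. Proofs

Let $N(s,\sigma)=\inf\{n\ge0:h(n;\sigma)\le s\}\in[0,\infty]$ be the effort needed to reach standard deviation $s$. It is nonincreasing in $s$ and nondecreasing in $\sigma$. Where it is finite, put
$$\kappa(s,\sigma)=\begin{cases}1/|\partial_nh(N(s,\sigma);\sigma)|,&s\le h(0;\sigma),\\0,&s>h(0;\sigma).\end{cases}$$

**Lemma 1 (Effort Needed for Precision).** *Suppose that $\partial_n\chi>0$, $\sigma<\sigma'$, and $N(s,\sigma')<\infty$. Then $\kappa(s,\sigma)\le\kappa(s,\sigma')$, strictly if $s\le h(0;\sigma')$. Moreover, for $t>s$,*
$$N(s,\sigma)-N(t,\sigma)\le N(s,\sigma')-N(t,\sigma'),$$
*strictly if $N(s,\sigma')>0$.*

*Proof.* The first claim is immediate if $s>h(0;\sigma)$. Otherwise, the level curve $h=s$ exists over $[\sigma,\sigma']$. Along it $\partial_\sigma N=\chi$, and so
$$\partial_\sigma\kappa=\frac{\chi\,\partial_n^2h+\partial_n\partial_\sigma h}{(\partial_nh)^2}=\kappa\,\partial_n\chi>0.$$
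The second claim follows from $N(s,\sigma)-N(t,\sigma)=\int_s^t\kappa(v,\sigma)\,dv$. If $N(s,\sigma')>0$, then $s<h(0;\sigma')$, so the integrands differ on an interval. ∎

Both converses use the same instances. Given pairs $(n^i,\sigma^i)$, $i=1,\dots,m$, with $0<n^i<b$, put $s_i=h(n^i;\sigma^i)$ and $\kappa_i=\kappa(s_i,\sigma^i)$. For $q>\max_i\kappa_i/\phi(0)$, define $z_i>0$ by $q\phi(z_i)=\kappa_i$. Take one customer and $m$ sites, with
$$p=d=1,\qquad c_i=1,\qquad c_0=1+q,\qquad D_i=\mu+s_iz_i.\tag{7}$$

**Lemma 2 (Test Instances).** *In instance (7), $V_{\{i\}}(\sigma)=\mu+u_i+v_i(\sigma)$, where $v_i$ depends on neither $\mu$ nor $u$. Furthermore:*

*(i) $n_{\{i\}}(\sigma^i)=n^i$.*

*(ii) As $q\to\infty$, we have $v_i(\sigma^i)\to n^i$, and $\liminf v_i(\sigma)\ge N(s_i,\sigma)$ for every $\sigma$.*

*(iii) For fixed $q$, $u$, and $\sigma$, the empty plan is not optimal when $\mu$ is large.*

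*Proof.* By (4), $v_i(\sigma)=\min_{0\le n\le b}\{n+H_i(h(n;\sigma))\}$, where
$$H_i(s)=\int_0^sq\,\phi(z_is_i/t)\,dt=\kappa_i\int_0^s\exp\Big(\frac{z_i^2}2\Big(1-\frac{s_i^2}{t^2}\Big)\Big)dt.$$
Since $H_i'(s_i)=\kappa_i$, the first-order condition at $\sigma^i$ holds at $n^i$. This proves (i).

As $q\to\infty$, also $z_i\to\infty$. Hence $H_i(s_i)\to0$ by dominated convergence, while $H_i(s)\to\infty$ for $s>s_i$. The first limit gives $v_i(\sigma^i)\to n^i$. If $0\le a<N(s_i,\sigma)$, then $h(a;\sigma)>s_i$ and $v_i(\sigma)\ge\min\{a,H_i(h(a;\sigma))\}$. Together with $v_i\ge0$, this proves (ii).

Part (iii) follows from $V_\emptyset\ge\mu+q\mu$, which is Jensen's inequality. ∎

*Proof of Theorem 1.* Let $(S,n)$ and $(S',n')$ be optimal at $d$ and $d'$. Using each at the other price gives
$$V(d')\le V(d)+(d'-d)n,\qquad V(d)\le V(d')-(d'-d)n'.$$
These are the bounds in (ii), and they imply $n'\le n$. If $n=n'$, both are equalities, so $(S,n)$ is optimal at both prices. By (5), this is impossible for $0<n<b$.

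The function $V$ is a minimum of affine functions of $d$, so it is concave. A solution that is optimal at $\sigma'$ is strictly cheaper at any $\sigma<\sigma'$, because $W_S'>0$ and $\partial_\sigma h>0$. ∎

*Proof of Theorem 2.* Assume (b). Let $\bar n(\sigma)$ be the largest optimal effort, and fix $\sigma_0$ in an interval as in (a). Let $\mathcal X_0$ be the family of optimal plans at $\sigma_0$, and let $S\in\mathcal X_0$ attain $\bar n(\sigma_0)$. By continuity and finiteness, $\sigma_0$ lies in an open interval $U$ on which:

- every optimal plan belongs to $\mathcal X_0$;
- the efforts of the plans in $\mathcal X_0$ remain interior;
- strict inequalities between these efforts at $\sigma_0$ remain valid.

Take $\sigma\in U$, and let the plan $S'$ attain $\bar n(\sigma)$. If $\sigma<\sigma_0$, Proposition 1 gives $\bar n(\sigma)<n_{S'}(\sigma_0)\le\bar n(\sigma_0)$.

Now let $\sigma>\sigma_0$. If $n_{S'}(\sigma_0)<n_S(\sigma_0)$, then throughout $U$,
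$$\partial_\sigma(V_S-V_{S'})=d\,\big[\chi(n_S;\cdot)-\chi(n_{S'};\cdot)\big]\le0.$$
Thus $S$ would be optimal at $\sigma$ with a larger effort than $S'$, a contradiction. Hence $n_{S'}(\sigma_0)=\bar n(\sigma_0)$, and Proposition 1 gives $\bar n(\sigma)>\bar n(\sigma_0)$.

These two one-sided comparisons imply (a). Indeed, for $a<a'$ in the interval, the set $\{\sigma\in[a,a']:\bar n(\sigma)>\bar n(a)\}$ is nonempty. The comparison from the left shows that it contains its supremum, and the comparison from the right shows that this supremum is $a'$.

Conversely, suppose that (b) fails. By continuity, there are $\sigma_0$ and $0<n^1<n^2$ with $\chi(n^1;\sigma_0)<\chi(n^2;\sigma_0)$. Use instance (7) with $b>n^2$ and $\sigma^1=\sigma^2=\sigma_0$. Choose $u_1,u_2\ge0$ so that the two sites tie at $\sigma_0$, and choose $\mu$ so that the empty plan is not optimal there. By Proposition 1, $V_{\{2\}}-V_{\{1\}}$ has a positive derivative at $\sigma_0$. So site 2 is uniquely optimal just below $\sigma_0$, and site 1 just above it. The optimal effort is interior near $\sigma_0$ and drops from $n^2$ to $n^1$, so (a) fails. ∎

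*Proof of Theorem 3.* (i) Let $(S,n)$ and $(S',n')$ be optimal at $\sigma$ and $\sigma'$. Put $s=h(n;\sigma)$ and $s'=h(n';\sigma')$, and suppose that $s'\le s$. Then $n=N(s,\sigma)<N(s',\sigma')=n'$. The efforts $N(s',\sigma)$ and $N(s,\sigma')$ lie in $[n,n']$, so they are feasible, and they produce exactly $s'$ and $s$. Optimality gives
$$dN(s,\sigma)+G(S,s)\le dN(s',\sigma)+G(S',s'),$$
$$dN(s',\sigma')+G(S',s')\le dN(s,\sigma')+G(S,s).$$
If $s'<s$, the sum of these inequalities contradicts Lemma 1. If $s'=s$, they give $G(S,s)=G(S',s)$, so $(S,n')$ is also optimal at $\sigma'$. Since $n<b$ and $n'>0$, (5) yields $d\kappa(s,\sigma')\le W_S'(s)\le d\kappa(s,\sigma)$. This again contradicts Lemma 1.

(ii) Use instance (7), and write $N_i(\sigma)=N(s_i,\sigma)$, so that $N_1\ge\dots\ge N_m$. For $i<m$, let $E_i=N_i-N_{i+1}$ where $N_i$ is finite, and $E_i=\infty$ elsewhere. By Lemma 1, $E_i$ is nondecreasing and $0\le E_i(\sigma^i)<E_i(\sigma^{i+1})$. Set $u_1=0$, and choose the other installation costs so that
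$$E_i(\sigma^i)<u_{i+1}-u_i<E_i(\sigma^{i+1}).$$
For $k>i$,
$$u_k-u_i>\sum_{l=i}^{k-1}E_l(\sigma^i)=N_i(\sigma^i)-N_k(\sigma^i).$$
For $k<i$ with $N_k(\sigma^i)<\infty$,
$$u_i-u_k<\sum_{l=k}^{i-1}E_l(\sigma^i)=N_k(\sigma^i)-N_i(\sigma^i).$$
Since $N_i(\sigma^i)=n^i$, we have $u_i+n^i<u_k+N_k(\sigma^i)$ for all $k\ne i$. Take $q$ large and then $\mu$ large. By Lemma 2, $(\{i\},n^i)$ is the unique optimum at $\sigma^i$, for every $i$. ∎

## 5. Solution Algorithms

We state our guarantees in terms of the range of the expected recourse cost,
$$\rho:=\frac{Q(\emptyset,0)}{Q(\mathcal I,b\mathbf 1)}\ \ge1.$$
It can be computed from (4), and it is at most $\max_j(c_{0j}/\underline c_j)\big(1+\phi(0)h_j(0;\sigma_j)/\mu_j\big)$. Making no investment is a $\rho$-approximation. Let $\gamma_\rho$ be the unique solution of
$$\gamma=1+(\rho-1)e^{-\gamma}.$$
It is continuous and increasing in $\rho$, and $1\le\gamma_\rho\le1+\ln\rho$.

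### 5.1. A Greedy Algorithm with Optimal Ratios

The algorithm opens at most one site per iteration and re-optimizes all efforts for each candidate site. The weight on the recourse cost rises to one.

> **Algorithm 1 (Distorted Greedy with Learning).**
>
> **Input:** $\gamma>0$. Set $T=\lceil\gamma p\rceil$, $\tau=\gamma/T$, and $(S^0,n^0)=(\emptyset,0)$.
>
> **For** $k=1,\dots,T$: set $w_k=(1-\tau)^{T-k}$, with $w_T=1$. Let $(S^k,n^k)$ minimize $K(S,n)+w_kQ(S,n)$ over $n\in\mathcal N$ and $S\in\{S^{k-1}\}\cup\{S^{k-1}+i:i\in\mathcal I\}$.
>
> **Output:** $(\hat S,\hat n)=(S^T,n^T)$.

By separability, the algorithm solves at most $T(|\mathcal I|+1)|\mathcal J|$ univariate convex problems and no integer program.

**Theorem 4 (Global Guarantee).** *Algorithm 1 opens at most $\lceil\gamma p\rceil$ sites, and for every $(S,n)\in\mathcal X\times\mathcal N$,*
$$F(\hat S,\hat n)\le\gamma K(S,n)+(1-e^{-\gamma})\,Q(S,n)+e^{-\gamma}Q(\emptyset,0).\tag{8}$$
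*In particular:*

*(i) With $\gamma=1$, the output is feasible and $F(\hat S,\hat n)\le\big(1+(\rho-1)/e\big)V$.*

*(ii) If $p=|\mathcal I|$ and $\gamma=\gamma_\rho$, the output is feasible and $F(\hat S,\hat n)\le\gamma_\rho V$.*

*If each univariate problem is solved only to additive error $\eta$, these bounds increase by at most $T|\mathcal J|\eta$.*

For square-root curves and rational data, one-dimensional search reaches error $\eta$ in time polynomial in the input size and $\log(1/\eta)$. Since $V\ge\sum_j\underline c_j\mu_j$, both ratios are attained in polynomial time, up to any $\varepsilon>0$.

**Theorem 5 (Optimality of the Ratios).** *Fix $\bar\rho>1$ and $\varepsilon>0$, and consider instances with square-root curves and $\rho\le\bar\rho$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio $1+(\bar\rho-1)/e-\varepsilon$ on these instances, and none has ratio $\gamma_{\bar\rho}-\varepsilon$ on those with $p=|\mathcal I|$.*

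The hard instances have nearly deterministic demand. Thus learning decisions do not change the approximation thresholds of the underlying location problem.

**Remark 2.** Proposition 2 and Theorem 4 use neither normality nor independence. They hold for arbitrary integrable $\zeta_j$ with mean zero, and for all continuous, nonnegative, convex, nonincreasing curves $h_j$. The only point to check is that $W_S$ is nondecreasing on $[0,\infty)$. This holds because $W_S$ is convex and $W_S(s)\ge W_S(0)$ by Jensen's inequality.

### 5.2. Convergence of Coordinate Descent

The exact method of Abtahi et al. (2026) starts from some $n^0\in\mathcal N$ and iterates
$$S^{k+1}\in\arg\min_{S\in\mathcal X}F(S,n^k),\qquad n^{k+1}=\arg\min_{n\in\mathcal N}\Big\{F(S^{k+1},n)+\frac{\lambda_k}2\|n-n^k\|^2\Big\}.\tag{9}$$
Call $(S,n)$ a *blockwise minimum* if $S$ minimizes $F(\cdot,n)$ over $\mathcal X$ and $n$ minimizes $F(S,\cdot)$ over $\mathcal N$. Such a point is a local minimum in their sense.

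**Theorem 6 (Convergence to a Blockwise Minimum).** *Let the weights $\lambda_k\ge0$ be bounded. For every starting point and every tie-breaking rule, the efforts $n^k$ in (9) converge to some $\bar n$. For all large $k$, the point $(S^k,\bar n)$ is a blockwise minimum of cost at most $\min_{S\in\mathcal X}F(S,n^0)$. In particular, if $n^0$ is the effort vector $\hat n$ of Theorem 4(i) or (ii), this blockwise minimum satisfies the same guarantee.*

## 6. A Numerical Example

The following example, computed from (4), shows that convergence alone gives little control over cost. Take one customer with $\mu=1$ and $h=\sigma/\sqrt{1+n}$. Take two sites with $p=2$, $c_1=c_2=1$, and $c_0=1+q$. Put $\Lambda=q\sigma\phi(0)$, and for small $\varepsilon>0$ let
$$(D_1,u_1)=(1,\varepsilon),\qquad(D_2,u_2)=(D,\Lambda),\qquad d=\varepsilon^3,\qquad b=\varepsilon^{-2}.$$

At $n=0$, the empty plan costs $1+q\sigma\Psi(1/\sigma)>1+\Lambda$, and each plan containing site 1 costs at least $1+\Lambda+\varepsilon$. As $D\to\infty$, the cost $F(\{2\},0)$ decreases to $1+\Lambda$, and $W_{\{2\}}'(\sigma)\to0$. So for large $D$, the plan $\{2\}$ is the unique best response to zero effort, and zero effort is the best response to $\{2\}$. Iteration (9) started at $n^0=0$ therefore stays at $(\{2\},0)$.

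On the other hand, $V\le F(\{1\},b)\le1+(2+\Lambda)\varepsilon$, and $\rho\le\bar\rho:=1+q\sigma\Psi(1/\sigma)$. As $\varepsilon\to0$, the ratio achieved by coordinate descent tends to
$$1+\Lambda=1+(\bar\rho-1)\frac{\phi(0)}{\Psi(1/\sigma)}.$$
For $\sigma=1/3$ and $q=1000$, this exceeds $133$, whereas Theorem 4(ii) guarantees a ratio below $5.43$. If $\sigma\to\infty$ with $\bar\rho$ held fixed, it tends to $\bar\rho$, the bound for making no investment.

## 7. Conclusion and Future Research

We studied global optima of the FLP with demand learning. Whether greater uncertainty calls for more learning depends on the shape of the learning curve. For the square-root curve it need not, and the quantity that always increases is the residual uncertainty. Although learning destroys submodularity, a greedy algorithm attains the optimal approximation ratios, and coordinate descent turns its output into a blockwise minimum.

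Two questions remain open. The proof of Proposition 2 uses customer-specific capacities, and we do not know the best ratio when customers share capacity. We also do not know whether (8) with $\gamma=1$ can be attained under a general matroid constraint on the sites.

## Electronic Companion

### EC.1. Proof of Theorem 4

Fix $(S^*,n^*)\in\mathcal X\times\mathcal N$. Write $K^*,Q^*$ for its costs and $K_k,Q_k$ for those of $(S^k,n^k)$.

Consider iteration $k$. Let $O=S^*\setminus S^{k-1}$ and $m=n^{k-1}\vee n^*$. If $O\ne\emptyset$, Proposition 2 provides the candidates $(S^{k-1}+i,\,n^{k-1}+\nu^i)$, $i\in O$. If $O=\emptyset$, use the single candidate $(S^{k-1},m)$. In either case there are $\ell\le p$ candidates, and all are admissible in iteration $k$.

Their increases in $K$ sum to at most $K^*$, because $m-n^{k-1}\le n^*$. Their decreases in $Q$ sum to at least
$$Q_{k-1}-Q(S^{k-1}\cup S^*,m)\ge Q_{k-1}-Q^*.$$

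Give weight $\tau$ to each candidate and weight $1-\ell\tau$ to $(S^{k-1},n^{k-1})$. These weights are nonnegative because $\tau\le1/p$. The minimum found in iteration $k$ is at most the weighted average, so
$$K_k+w_k(Q_k-Q^*)\le K_{k-1}+\tau K^*+w_k(1-\tau)(Q_{k-1}-Q^*).$$
With $w_0=(1-\tau)^T$ we have $w_k(1-\tau)=w_{k-1}$. Summing over $k$ gives
$$K_T+Q_T-Q^*\le\gamma K^*+(1-\tau)^T(Q_0-Q^*).$$
Since $Q_0\ge Q^*$ and $(1-\tau)^T\le e^{-\gamma}$, this proves (8).

Now let $(S^*,n^*)$ be optimal. We have $Q_0\le\rho Q^*$, so
$$F(\hat S,\hat n)\le\gamma K^*+\big(1+(\rho-1)e^{-\gamma}\big)Q^*.$$
The output is feasible when $\gamma=1$ or $p=|\mathcal I|$, and parts (i) and (ii) follow. Inexact minimization adds at most $|\mathcal J|\eta$ to each of the $T$ summed inequalities. ∎

### EC.2. Proof of Theorem 5

We use the following consequence of Dinur and Steurer (2014, Corollary 1.5). For every $\delta>0$, it is NP-hard to approximate minimum set cover on $L$ elements within a factor $(1-\delta)\ln L$. The repeated-covering argument below follows Guha and Khuller (1999).

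Let $\alpha(r)=1+(r-1)/e$ for the first claim, and $\alpha(r)=\gamma_r$ for the second. Suppose that a polynomial-time algorithm has ratio $a<\alpha(\bar\rho)$. By continuity, there are rationals $r>1$ and $\sigma>0$ with
$$r(1+\sigma)\le\bar\rho,\qquad a':=a(1+r\sigma)<\alpha(r).$$

Consider a set cover instance with optimum $k$, and a nonempty set $U$ of elements still to be covered. Create a site for each set and a customer for each element of $U$. Let $D_{ij}=1$ if set $i$ contains $j$, and $D_{ij}=0$ otherwise. Put
$$\mu_j=c_{ij}=d_j=b=1,\qquad c_{0j}=r,\qquad h_j=\sigma/\sqrt{1+n_j}.$$
Then $R_j(S,1)$ equals $1$ if $S$ covers $j$, and $r$ otherwise. Since $R_j(S,\cdot)$ is convex and $r$-Lipschitz,
$$R_j(S,1)\le\mathbb E\,R_j(S,\xi_j)\le R_j(S,1)+r\sigma.$$
In particular, $\rho\le r(1+\sigma)\le\bar\rho$.

Suppose that the algorithm opens $\beta k$ sites and leaves a fraction $\theta$ of $U$ uncovered. We choose $p$ and $u$ so that
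$$\beta\le B\quad\text{and}\quad\theta\le e^{-\beta-\varepsilon_0},\tag{EC.1}$$
for constants $B,\varepsilon_0>0$ that do not depend on the set cover instance.

For the first claim, take $p=k$ and $u=0$. Then $\beta\le1$. Comparison with an optimal cover at zero effort gives $1+(r-1)\theta\le a'$. Hence $\theta\le(a'-1)/(r-1)<1/e$, and (EC.1) follows.

For the second claim, define $\Gamma(f)=1+f+f\ln((r-1)/f)$ for $f>0$. This is the minimum of $1+(r-1)t+f\ln(1/t)$ over $t>0$. At $f=\gamma_r-1$ it equals $\gamma_r(1+f)$. We can therefore fix a rational $f>0$ with $\Gamma(f)>a'(1+f)$. Take $p=|\mathcal I|$ and $u_i=f|U|/k$. Comparison with an optimal cover gives
$$f\beta+1+(r-1)\theta\le a(f+1+r\sigma)\le a'(1+f).$$
This bounds $\beta$. For $\theta>0$ it also gives
$$f\big(\ln(1/\theta)-\beta\big)\ge\Gamma(f)-a'(1+f)>0,$$
so (EC.1) holds again.

Starting from all $L$ elements, apply the algorithm repeatedly to the uncovered elements. By (EC.1), every round covers at least one of them. In every round except the last, $\theta>0$ and
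$$\beta\le\frac B{B+\varepsilon_0}\ln\frac1\theta.$$
The product of the fractions $\theta$ over these rounds is at least $1/L$. The resulting cover therefore has at most
$$k\Big(\frac B{B+\varepsilon_0}\ln L+B\Big)$$
sets. To run the procedure without knowing $k$, try every value, abandon any run in which a round makes no progress, and keep the smallest cover. Instances with bounded $L$ can be solved exactly. This gives a polynomial-time $(1-\delta)\ln L$ approximation for some $\delta>0$, and hence $\mathrm P=\mathrm{NP}$. ∎

### EC.3. Proof of Theorem 6

For $k\ge1$, the two steps of (9) give
$$F(S^{k+1},n^{k+1})\le F(S^{k+1},n^k)\le F(S^k,n^k),$$
and the first inequality also holds for $k=0$. These values therefore decrease to a common limit $\bar F\le F(S^1,n^0)=\min_{S\in\mathcal X}F(S,n^0)$.

Consider any subsequence along which $S^{k+1}=S$ is constant and $(n^k,n^{k+1},\lambda_k)\to(n',n'',\lambda)$. Passing to the limit in (9), we find that $S$ minimizes $F(\cdot,n')$ and that $n''$ minimizes the strictly convex function
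$$P(n)=F(S,n)+\frac\lambda2\|n-n'\|^2$$
over $\mathcal N$. Since $F(S,n')=F(S,n'')=\bar F$, we have $P(n')\le P(n'')$, and thus $n'=n''$. The proximal term has zero gradient at $n'$. So $n'$ satisfies the first-order condition for minimizing $F(S,\cdot)$ over $\mathcal N$, and by Proposition 1 it is the unique minimizer. Hence $(S,n')$ is a blockwise minimum of cost $\bar F$.

By compactness, every subsequence has a further subsequence of this kind. It follows that $\|n^{k+1}-n^k\|\to0$ and that $\{n^k\}$ has at most $|\mathcal X|$ cluster points. Surround these points by balls at positive distance from one another. The sequence eventually stays in their union, and its steps are eventually too short to pass between them. It therefore has a single cluster point $\bar n$, which is its limit.

Finally, for large $k$, the plan $S^k$ is one that occurs infinitely often. The subsequence argument, applied to the occurrences of that plan, shows that $(S^k,\bar n)$ is a blockwise minimum of cost $\bar F$. If $n^0=\hat n$ and $\hat S\in\mathcal X$, then $\bar F\le F(\hat S,\hat n)$, which proves the last assertion. ∎
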